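# Asymptotically Shortest Ballot-Based Explanations for Scoring Rules in Large Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contet, Grandi and Mengin explain the winner of a scoring rule by entries of the matrix of ballots, and ask for feature spaces that give more compact explanations. We determine how much can be gained from features that read one ballot each, with $m\to\infty$ candidates and $n\gg\ln m$ voters. Let $\varphi(x)=x-1-\ln x$. If the winner leads by a fixed fraction $\mu\in(0,1)$ of the score range, then $(\varphi(\mu)+o(1))nm$ nats suffice for every scoring rule, and a truncated Borda rule requires this many. For the Borda rule and $\mu<1/2$, the optimum on almost all such profiles is $(\varphi(1-\sqrt{1-2\mu})+o(1))nm$. These upper bounds are nonconstructive. Under impartial culture with $n\ge m^2$, explaining the Borda winner almost always takes asymptotically as long as writing out the profile. The restriction to single ballots is necessary: conditions on pairs of ballots explain every Borda winner in $O((n\sqrt m+m)\ln m)$ nats.

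## 1 Introduction

An abductive explanation of an election is a minimal set of facts about the ballots that forces the outcome. Its size depends on which facts may be stated. Contet, Grandi and Mengin [4] use *rank matrices*, whose facts have the form "voter $i$ puts candidate $c$ in position $j$". They prove that a Borda winner needs at least $n-\lfloor n/m\rfloor$ such facts, and their experiments show that explanations grow as the margin of victory shrinks. They pose the challenge of finding feature spaces with more compact explanations.

There are many alternatives: pairwise comparisons, intervals of positions, grades, or arbitrary functions of a ballot. We treat them all at once. We allow any statement about each ballot, and measure the length of the name that an explanation receives in the best possible code.

**Our contribution.** We consider elections with $m\to\infty$ and $n/\ln m\to\infty$. Section 3 shows that a winner with fixed normalised margin $\mu$ can be explained in $(\varphi(\mu)+o(1))nm$ nats under every scoring rule, where
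$$\varphi(x)=x-1-\ln x .$$
Section 4 proves that this is optimal for the class of scoring rules, for every $\mu\in(0,1)$. It then finds the optimum for Borda, both on almost all profiles with margin at least a fixed $\mu<1/2$ and under impartial culture when $n$ is well below or well above $m^2\ln m$.

These bounds limit how far [4] can be improved. Consider Borda, and feature spaces on single ballots with $O(m^2)$ feature–value pairs per ballot, as rank matrices have. On almost all profiles with margin at least a fixed $\mu\in(0,1/2)$, the best such space shortens explanations by a factor $\Theta(\ln m)$. Under impartial culture with $n\ge m^2$, the saving is a vanishing fraction. Finally, we show that statements about pairs of ballots escape our lower bounds.

**Related work.** Later work on explanation size fixes the kind of fact: pairwise results in tournaments [5, 6], or prefixes of ballots [12]. For arbitrary statements, the closest result is the $\Omega(nm\log m)$ nondeterministic communication bound of Conitzer and Sandholm [3] for Borda, a worst case over all profiles. Service and Adams [11] compute a $(1-\varepsilon)$-approximate Borda winner with $O(nm\log(1/\varepsilon))$ bits, and give an $\Omega(nm)$ lower bound for small fixed $\varepsilon$. Rounding scores likewise gives the order of magnitude of our upper bound. To our knowledge, the exact dependence on the margin and the results for impartial culture are new.

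Our upper bound uses random coding from rate–distortion theory [2], with the exponential distribution playing its usual role for one-sided errors [14]. Lossy compression of permutations under symmetric distances is studied in [7, 15]. The construction for pairs adapts Behrend's use of squared norms [1], which entered multiparty communication in [8].

## 2 Preliminaries

### 2.1 Elections and scoring rules

A *profile* $R$ consists of $n$ ballots, each a linear order of $m\ge2$ candidates. Let $p_i(c)$ be the number of candidates that voter $i$ ranks above $c$. A *scoring rule* has weights $1=s_0\ge\dots\ge s_{m-1}=0$. Candidate $c$ has score vector $x(c)=(s_{p_i(c)})_{i\le n}$ and score $\sigma(c)=\sum_i x_i(c)$. The candidates of highest score win.

The *rivals* of $w$ are the other candidates. The *margin* of a profile with winner $w$ is $\min_{c\ne w}(\sigma(w)-\sigma(c))/n$.

For $1\le k\le m-1$, the *$k$-truncated Borda rule* has $s_p=1-\min(p,k)/k$. The *Borda rule* is the case $k=m-1$. *Impartial culture* is the uniform distribution on profiles.

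Unless stated otherwise, limits are taken as $m\to\infty$ and $n/\ln m\to\infty$. We write "w.h.p." for "with probability $1-o(1)$".

### 2.2 Explanations in arbitrary feature spaces

A *feature* is a function of the profile. An *abductive explanation* (AXp) for $w$ is a minimal set of feature–value pairs, true in $R$, such that $w$ wins in every profile satisfying them. If each feature reads a single ballot, these profiles form a product set. This motivates the following definition.

**Definition 1.** An *explanation* is a pair $(B,w)$, where $B=B_1\times\dots\times B_n$ is a product of nonempty sets of ballots and $w$ wins in every profile of $B$. It *explains* the profiles in $B$.

**Example 1.** Take Borda with two voters and three candidates. "Voter 1 ranks $w$ first, and voter 2 does not rank $w$ last" is an explanation. No partial rank matrix expresses it.

Counting features is meaningless without a bound on the feature space, since one feature could hold a whole ballot. We therefore count information first, and return to features in Section 4.3.

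**Definition 2.** A *language* is a list of explanations. Its $t$-th entry has *length* $\ln t$. We write $\ell(R)$ for the least length of an entry that explains $R$, or $\infty$ if there is none.

Lengths are in nats; dividing by $\ln2$ gives bits. A language may depend on $n$, $m$, the rule and the margin considered. At most $e^L$ entries have length at most $L$. Listing single profiles, each with a winner, gives $\ell(R)\le n\ln m!$.

**Definition 3.** A random profile $R$ has *cost* $L+o(nm)$ if, for every fixed $\varepsilon>0$, some language has $\ell(R)\le L+\varepsilon nm$ w.h.p., and every language has $\ell(R)\ge L-\varepsilon nm$ w.h.p.

Note that $\varphi$ is nonnegative, decreases on $(0,1]$ and increases on $[1,\infty)$.

## 3 Constructing explanations for scoring rules

**Theorem 1.** *Fix $\mu\in(0,1)$. For every scoring rule there is a language in which every profile with margin at least $\mu$ has $\ell(R)\le(\varphi(\mu)+o(1))nm$. The error term does not depend on the rule.*

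*Proof sketch.* State the score vector of the winner exactly. For each rival, state a vector of upper bounds on its scores that overshoots by at most $\mu n$ in total. A random dictionary of about $e^{n\varphi(\mu)}$ vectors contains a suitable one for every possible rival.

Complete proofs of all sketched results are in the appendix.

## 4 Shortest explanations for Borda rules

The construction above treats rivals separately and ignores the fact that ballots are permutations. We now show that this loses nothing in the worst case.

### 4.1 A tight lower bound

**Proposition 2.** *Consider the $k$-truncated Borda rule, for any $n$ and $m$. Fix the positions $p_i(w)$ of a candidate $w$, and put $D=\frac1n\sum_i\min(p_i(w),k)$. Let $\theta\in(0,1]$ satisfy*
$$(1-\theta)^2m^2\le2(m-1)(D-1).\tag{1}$$
*Then any explanation $(B,w)$ covers at most a fraction $e^{-nm\varphi(\theta)}$ of the profiles with these positions of $w$.*

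*Proof sketch.* Every rival must be guaranteed to lose about $nD$ positions in total. The rankings that respect given lower bounds on positions are counted by a product formula, which we bound by convexity.

**Theorem 3.** *Fix $\mu\in(0,1)$ and let $k=\lfloor(1-\mu)m\rfloor$. In every language for the $k$-truncated Borda rule, some profile with margin at least $\mu$ has $\ell(R)\ge(\varphi(\mu)-o(1))nm$.*

*Proof sketch.* Put $w$ just above position $(1-\mu)^2m/2$ in every ballot, order the rivals at random, and apply Proposition 2.

### 4.2 Random profiles under Borda

**Theorem 4.** *Fix $\mu\in(0,1/2)$ and let $\theta=1-\sqrt{1-2\mu}$. Under Borda, a uniformly random profile with margin at least $\mu$ has cost $\varphi(\theta)\,nm+o(nm)$.*

*Proof sketch.* The winner's mean score is close to $1/2+\mu$, so Proposition 2 gives the lower bound. For the upper bound, raise all scores below $\theta$ to $\theta$ before using the dictionary.

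The worst-case constant for Borda therefore lies between $\varphi(\theta)$ and $\varphi(\mu)$, which differ by $\mu/2+O(\mu^2)$. For $\mu=0.1$ they amount to about 1.95 and 2.02 bits per voter and candidate.

**Theorem 5.** *Consider Borda under impartial culture.*

*(a) If $n=o(m^2\ln m)$, the cost is $nm\left(\frac12\ln\frac{6n}{\ln m}-1\right)+o(nm)$.*

*(b) If $n\ge m^2$, every language has $\ell(R)\ge nm(\ln m-O(\ln\ln m))$ w.h.p.*

*(c) If $n/(m^2\ln m)\to\infty$, the cost is $n\ln m!+o(nm)$. This also holds for fixed $m\ge2$.*

*Proof sketch.* The winner leads almost all rivals by about $\sqrt{\ln m/(6n)}$ per voter, and the preceding arguments apply. In (c), this lead is far below one position per ballot, so an explanation nearly determines the profile.

Thus, for $n=\lceil m^\alpha\rceil$ with fixed $\alpha>0$, the optimal explanation is asymptotically a fraction $\min(\alpha/2,1)$ of the length of the profile.

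### 4.3 The number of features

**Corollary 6.** *Consider Borda and any feature space in which each feature reads one ballot, with $O(m^{1+K})$ feature–value pairs per ballot for a fixed $K>0$.*

*(a) In the setting of Theorem 4, w.h.p. every AXp has at least $(\varphi(\theta)/K-o(1))\,nm/\ln m$ features. Some space with $K=1$ attains $O(nm/\ln m)$, whereas rank matrices need $(1-\sqrt{2\mu}-o(1))nm$ entries w.h.p.*

*(b) Under impartial culture with $n\ge m^2$, w.h.p. every AXp has at least $(1/K-o(1))nm$ features.*

Rank matrices have $K=1$ and never use more than $nm$ entries. So in case (b) they are asymptotically optimal among spaces with $K=1$.

### 4.4 Statements about two ballots

Features that read all ballots can simply report the scores. In fact, two ballots are already enough to beat the lower bounds above.

**Theorem 7.** *Replace the product sets of Definition 1 by sets defined by conjunctions of conditions that each read at most two ballots. Then, for all $n$ and $m$, there is a language for Borda in which every profile has $\ell(R)=O((n\sqrt m+m)\ln m)$.*

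*Proof.* Let $v_i\in\{0,\dots,m-1\}^m$ be the vector of integer Borda points given by voter $i$. Split the voters into at most $n/\sqrt m+1$ blocks of size at most $\lceil\sqrt m\rceil$. For each block $J$, write down $T=\sum_{i\in J}v_i$ and the values $\langle v_i,v_j\rangle$ and $\langle v_i,T\rangle$ for all $i,j\in J$. These are $O(m)$ integers of size $m^{O(1)}$, which gives the claimed length.

The conditions assert that the inner products have these values, with $T$ treated as a constant. Each reads at most two ballots. If $(v_i')$ satisfies them, then
$$\Big\|\sum_{i\in J}v_i'-T\Big\|^2=\sum_{i,j\in J}\langle v_i',v_j'\rangle-2\sum_{i\in J}\langle v_i',T\rangle+\|T\|^2=\Big\|\sum_{i\in J}v_i-T\Big\|^2=0 .$$
Hence the conditions determine all Borda scores. ∎

## 5 Conclusions and future work

In large elections with a fixed margin, statements about single ballots need a constant number of nats per voter and candidate. We have found this constant for the worst scoring rule and for typical Borda profiles. Our optimal languages come from a random construction, and we do not claim that they are readable or efficiently computable.

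Two questions remain open. One is the exact worst-case constant for Borda itself. The other is whether the factor $\sqrt m$ in Theorem 7 is necessary.

## Appendix

We use three standard facts.

- **Hoeffding's inequality** [9]. A sum of $N$ independent variables in $[0,1]$ exceeds its mean by $Nt$ with probability at most $e^{-2Nt^2}$. The same holds if the variables form independent groups, each sampled without replacement.
- **Kolmogorov's exponential bounds** [13, §5.2]. Let $Z$ be a sum of independent centred variables bounded by 1, with variance $v$. If $z\to\infty$ and $z=o(\sqrt v)$, then $\Pr[Z>z\sqrt v]=e^{-(1+o(1))z^2/2}$.
- **Negative association** [10]. The coordinates of a uniform permutation are negatively associated, and sums of independent vectors inherit this property. So under impartial culture, $\Pr[\sigma(c)\le t\text{ for all }c]\le\prod_c\Pr[\sigma(c)\le t]$.

Put $\eta=(\ln m/n)^{1/3}+m^{-1/2}$. Then $\eta\to0$, $m\eta\to\infty$ and $n\eta^2/\ln m\to\infty$.

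### A The upper bound

**Lemma 8.** *Let $\mu\in(0,1]$ and $X\subset[0,1]^n$ with $1\le|X|\le m^n$, where $\ln m\le n$. There is a set $U\subset[0,1]^n$ with*
$$\ln|U|\le n\varphi(\mu)+O(\sqrt n)$$
*such that every $x\in X$ has some $u\in U$ with $u\ge x$ and $\sum_i(u_i-x_i)\le\mu n$. The implied constant is absolute.*

*Proof.* For $\tau>0$, let $Q_\tau$ be the law of a vector with independent coordinates, each equal to 1 with probability $\tau/(1+\tau)$ and otherwise uniform on $[0,1]$.

Fix $x\in X$. Call $u$ *good* if $u\ge x$ and $S:=\sum_i(u_i-x_i)\le\mu n$. Let $P_\tau$ be the law of the vector $u_i=\min(x_i+\tau E_i,1)$, where the $E_i$ are independent standard exponential variables. Comparing the densities on $[x_i,1)$ and the atoms at 1 gives, on $\{u\ge x\}$,
$$\frac{dP_\tau}{dQ_\tau}(u)=(1+1/\tau)^n e^{-S/\tau}.\tag{2}$$
Under $P_\tau$ the variance of $S$ is at most $n\tau^2$, since $u_i$ is a 1-Lipschitz function of $\tau E_i$.

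The function $f(\tau)=\mathbb E_{P_\tau}S+2\tau\sqrt n$ is increasing and $3n$-Lipschitz, with $f(0)=0$. Let $\delta=\mu/(3n)$, and take the largest multiple $\tau$ of $\delta$ with $f(\tau)\le\mu n$. Then $\mu/3\le\tau\le\mu\sqrt n/2\le2n^2\delta$. By maximality, $f(\tau)>\mu n-\mu\ge\mu n-3\tau$.

By Chebyshev's inequality, with $P_\tau$-probability at least $3/4$ we have $\mu n-7\tau\sqrt n\le S\le\mu n$. So (2) gives
$$Q_\tau(\text{good})\ge\tfrac34\exp\!\big(-n[\ln(1+1/\tau)-\mu/\tau]-7\sqrt n\big)\ge\tfrac34e^{-n\varphi(\mu)-7\sqrt n}.$$
The last step uses $\max_{\lambda\ge0}[\ln(1+\lambda)-\lambda\mu]=\varphi(\mu)$.

Now draw $\tau$ uniformly from $\{\delta,2\delta,\dots,2n^2\delta\}$, and then $u$ from $Q_\tau$. This distribution does not depend on $x$, and $u$ is good for any given $x$ with probability at least
$$\rho=\frac{3}{8n^2}e^{-n\varphi(\mu)-7\sqrt n}.$$
After $\lceil(1+n\ln m)/\rho\rceil$ independent draws, the expected number of $x\in X$ without a good vector is less than 1. Some outcome therefore gives the required $U$. ∎

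In a profile with winner $w$, say that $u$ *fits* a rival $c$ if $u\ge x(c)$ and $\sum_iu_i\le\sigma(w)$.

**Lemma 9.** *Let $U,V\subset[0,1]^n$ be finite and nonempty, and let $\beta\in[0,1]$. There is a language with*
$$\ell(R)\le(n+1)\ln m+m+m\ln|U|+\beta m\ln|V|$$
*for every profile $R$ in which all but at most $\beta m$ rivals are fitted by vectors of $U$, and the remaining rivals by vectors of $V$.*

*Proof.* Specify $w$, the vector $x(w)$, the set of rivals that use $V$, and a fitting vector $u^c$ for each rival $c$. There are at most $m^{n+1}2^m|U|^m|V|^{\beta m}$ such specifications.

Let $B_i$ consist of the ballots that give $w$ the score $x_i(w)$ and give each rival $c$ at most $u_i^c$. Then $R\in B$, and $w$ wins throughout $B$. List all explanations obtained in this way. ∎

**Proof of Theorem 1.** Apply Lemma 8 to the set of all possible score vectors. If the margin is at least $\mu$, every rival is fitted by a vector of $U$. Apply Lemma 9 with $V=U$ and $\beta=0$. ∎

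### B The lower bound

**Lemma 10.** *Let $A$ be a nonempty set of rankings of the $m-1$ rivals. Let $a(c)$ be the least number of rivals above $c$ in a ranking of $A$. For every $\theta\in(0,1]$,*
$$\ln\frac{(m-1)!}{|A|}\ge m\varphi(\theta)+\frac{1}{\theta m}\Big(\sum_ca(c)-\frac{(1-\theta)^2m^2}{2}\Big).$$

*Proof.* Sort the values $a(c)$ as $a_1\le\dots\le a_{m-1}$, and place the rivals in decreasing order of index. Rival $t$ has $m-1-a_t$ permitted places. Exactly $m-1-t$ of them are taken by the rivals placed earlier. Hence $a_t<t$ and $|A|\le\prod_t(t-a_t)$.

Put $H=\theta m$. For each $t$,
$$\ln\frac{t}{t-a_t}-\frac{a_t}{H}=\varphi\Big(\frac{t-a_t}{H}\Big)-\varphi\Big(\frac tH\Big).$$
The right side is nonnegative if $t\le H$, and is at least $-\varphi(t/H)$ otherwise. Since $\varphi$ increases on $[1,\infty)$,
$$\sum_{H<t\le m-1}\varphi(t/H)\le\int_H^m\varphi(y/H)\,dy=m\Big(\frac{(1-\theta)^2}{2\theta}-\varphi(\theta)\Big).$$
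Summing over $t$ proves the lemma. ∎

**Proof of Proposition 2.** The profiles of $B$ with the given positions of $w$ form a product $A_1\times\dots\times A_n$ of sets of rankings of the rivals. We may assume that it is nonempty. Define $a_i(c)$ from $A_i$ as in Lemma 10.

Fix a rival $c$, and choose in each $A_i$ a ranking that attains $a_i(c)$. The resulting profile lies in $B$ and has $p_i(c)\le a_i(c)+1$. Since $w$ wins in it,
$$nD\le\sum_i\min(p_i(c),k)\le n+\sum_ia_i(c).$$
Summing over rivals and using (1) gives
$$\sum_{i,c}a_i(c)\ge n(m-1)(D-1)\ge n(1-\theta)^2m^2/2 .$$
Now sum Lemma 10 over the voters. ∎

**Proof of Theorem 3.** Let $\kappa=1-\mu$ and $q=\lfloor(\kappa^2/2-\eta)m\rfloor$. For large $m$ we have $1\le q\le k$. Set $p_i(w)=q$ for all $i$, and order the rivals uniformly and independently in each ballot.

For a rival $c$,
$$\mathbb E\min(p_i(c),k)=\frac{\sum_{p=0}^{m-1}\min(p,k)-q}{m-1}=(\kappa-\kappa^2/2)m+O(1).$$
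This exceeds $q$ by $(\kappa\mu+\eta)m-O(1)$. So the expected lead of $w$ over $c$ is at least $\mu+\eta/2$ per voter. By Hoeffding's inequality, $w$ wins with margin at least $\mu$, except with probability at most $me^{-n\eta^2/2}=o(1)$. In that case it is the only winner, so only explanations for $w$ apply.

Here $D=q=(\kappa^2/2-o(1))m$, so (1) holds eventually for each fixed $\theta\in(\mu,1)$. By Proposition 2, the explanations for $w$ of length at most $(\varphi(\theta)-\varepsilon)nm$ together cover a fraction at most $e^{-\varepsilon nm}$ of these profiles. Let $\theta\downarrow\mu$ and $\varepsilon\downarrow0$. ∎

### C Random profiles

In this section probabilities refer to impartial culture, unless conditioning is shown.

**Proof of Theorem 4.** Let $W$ be the event that a given candidate $w$ wins with margin at least $\mu$. These events are disjoint for different $w$, so it suffices to condition on $W$. We first show that, for every fixed $\delta>0$,
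$$\Pr[W]\ge m^{-n}/2\qquad\text{and}\qquad\Pr\big[\sigma(w)\ge n(\tfrac12+\mu+\delta)\bigm|W\big]=o(1).\tag{3}$$

The integer $T=(m-1)\sigma(w)$ is a sum of $n$ independent uniform variables on $\{0,\dots,m-1\}$. Put $N=n(m-1)$ and $G(t)=\Pr[T\ge t]$, and let
$$t_1=\lceil(\tfrac12+\mu+\eta)N\rceil,\qquad t_2=\lceil(\tfrac12+\mu+\delta)N\rceil .$$

Given any positions of $w$ with $T\ge t_1$, each rival has expected score at most $n/2$. By Hoeffding's inequality, $W$ then holds with probability at least $1-me^{-2n\eta^2}\ge1/2$. Since $t_1\le N$, we obtain $\Pr[W]\ge G(t_1)/2\ge m^{-n}/2$.

Log-concavity of sequences is preserved by convolution and by taking tail sums. So $G$ is log-concave, and $G(0)=1$ gives $G(t_2)\le G(t_1)^{t_2/t_1}$. Also $G(t_1)\le e^{-2n\mu^2}$, and $t_2/t_1\ge1+\delta/2$ eventually. Therefore
$$\Pr[T\ge t_2\mid W]\le2G(t_1)^{t_2/t_1-1}\le2e^{-n\mu^2\delta},$$
which proves (3).

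*Lower bound.* Given $\varepsilon>0$, fix $\theta'\in(\theta,1)$ with $\varphi(\theta')>\varphi(\theta)-\varepsilon/2$. Then fix $\delta>0$ with $(1-\theta')^2<1-2\mu-2\delta$.

If $T<t_2$, then $D>(m-1)(\frac12-\mu-\delta)$, so (1) holds for $\theta'$ when $m$ is large. By Proposition 2, the probability that $T<t_2$ and $R$ has an explanation for $w$ of length at most $(\varphi(\theta)-\varepsilon)nm$ is at most $e^{-\varepsilon nm/2}$. This is $o(\Pr[W])$, so (3) gives the lower bound.

*Upper bound.* Fix $\delta\in(0,\theta)$, and write $y_+=\max(y,0)$. Call a candidate $c$ *regular* if
$$\sum_i(\theta-x_i(c))_+\le n\big(\theta^2/2+\delta(1-\theta)\big).$$
Each summand has mean $\theta^2/2+O(1/m)$. In each ballot, the scores of a fixed set of $\lceil\delta m\rceil$ candidates are a sample without replacement. By Hoeffding's inequality, these candidates are all irregular with probability $e^{-\Omega(nm)}$. A union bound over at most $2^m$ sets, together with (3), shows that given $W$, w.h.p. at most $\delta m$ candidates are irregular.

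Apply Lemma 8 with parameter $\theta-\delta$ to the vectors with coordinates $(x_i-\theta)_+/(1-\theta)$, where $x$ ranges over all score vectors. Map each resulting vector $u'$ to $u=\theta+(1-\theta)u'$, coordinatewise, and call the image $U$. For a regular rival $c$, some $u\in U$ satisfies $u\ge x(c)$ and
$$\frac1n\sum_i(u_i-x_i(c))\le\frac{\theta^2}{2}+\delta(1-\theta)+(1-\theta)(\theta-\delta)=\theta-\frac{\theta^2}{2}=\mu .$$
So $u$ fits $c$. For the irregular rivals, let $V$ be the dictionary from the proof of Theorem 1. Lemma 9 gives
$$\ell(R)\le(\varphi(\theta-\delta)+\delta\varphi(\mu)+o(1))nm .$$
Let $\delta\downarrow0$. ∎

**Proof of Theorem 5.** (a) Put $\gamma=\sqrt{\ln m/(6n)}$. Then $\gamma\to0$ and $m\gamma\to\infty$, and the claimed cost is $nm(\ln(1/\gamma)-1)+o(nm)$.

Each score has mean $n/2$ and variance $(1+o(1))n/12$. For fixed $a>0$, Kolmogorov's bounds give
$$\Pr[\sigma(c)>n(\tfrac12+a\gamma)]=m^{-a^2+o(1)}.$$
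Fix a small $\delta>0$. The following hold w.h.p.:

1. All scores are at most $n(\frac12+(1+\delta)\gamma)$, by a union bound.
2. Some score exceeds $n(\frac12+(1-\delta)\gamma)$, by negative association.
3. At most $m/\ln^2m$ scores exceed $n(\frac12+\delta\gamma)$, by Markov's inequality.

For the upper bound, take $U$ from Lemma 8 with parameter $(1-2\delta)\gamma$, and let $V$ be the set of all score vectors. By items 2 and 3, Lemma 9 applies with $\beta=1/\ln^2m$. It gives
$$\ell(R)\le nm\big(\ln(1/\gamma)-1+O(\delta)+o(1)\big).$$

For the lower bound, any candidate whose score obeys item 1 has
$$2(m-1)(D-1)/m^2\ge1-2(1+\delta)\gamma-O(1/m).$$
As $1/m$ and $\gamma^2$ are both $o(\gamma)$, condition (1) holds for $\theta=(1+2\delta)\gamma$. By Proposition 2, for each explanation $(B,w)$, the probability that $R\in B$ and item 1 holds is at most $e^{-nm\varphi(\theta)}$. A union bound over the short explanations gives, w.h.p.,
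$$\ell(R)\ge nm(\varphi(\theta)-\delta)\ge nm\big(\ln(1/\gamma)-1-3\delta\big).$$
Let $\delta\downarrow0$.

(b) By Hoeffding's inequality and $n\ge m^2$, w.h.p. all scores are at most $n(\frac12+\sqrt{\ln m}/m)$. Then (1) holds for $\theta=(\ln m)/m$, and $\varphi(\theta)\ge\ln m-\ln\ln m-1$. Conclude as in (a).

(c) Put $\delta=(m^2\ln m/n)^{1/4}$, so that $\delta\to0$. By Hoeffding's inequality, all scores are at most $n(\frac12+\delta/m)$, except with probability at most $m^{1-2/\delta^2}=o(1)$. Call such profiles *typical*.

Fix an explanation $(B,w)$. For each rival $c$, let $d_i(c)$ be the minimum of $p_i(c)-p_i(w)$ over $B_i$. These minima can be attained simultaneously for all $i$, so $\sum_id_i(c)\ge0$.

A profile $R\in B$ is determined by the nonnegative integers $e_i(c)=p_i(c)-p_i(w)-d_i(c)$. If $R$ is typical, then
$$\sum_{i,c}e_i(c)\le\sum_{i,c}\big(p_i(c)-p_i(w)\big)=m(m-1)\big(\sigma(w)-n/2\big)\le\delta nm .$$
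So $B$ contains at most $\binom{nm+\lfloor\delta nm\rfloor}{nm}=e^{o(nm)}$ typical profiles, out of $(m!)^n$ profiles in all. A union bound over the short explanations gives the lower bound. Listing single profiles gives the upper bound. ∎

**Proof of Corollary 6.** Let $N=\Theta(nm^{1+K})$ be an upper bound on the total number of feature–value pairs. List all AXps, each with its candidate, by increasing size. In this language, an AXp with at most $S$ features, where $1\le S\le N$, has length at most
$$\ln m+S\ln(eN/S).$$
For a constant $C>0$, this is $(KC+o(1))nm$ when $S=Cnm/\ln m$, and $(KC+o(1))nm\ln m$ when $S=Cnm$. Theorems 4 and 5(b) now give the two general lower bounds.

For the matching space in (a), give each ballot one feature per candidate, reporting its score. Define the grade of $c$ in ballot $i$ as $\lceil x_i(c)/\mu\rceil$; it takes at most $b=\lceil1/\mu\rceil+1$ values. Pack the grades of $\lfloor\log_bm\rfloor$ candidates into each further feature. There are $O(m^2)$ feature–value pairs per ballot.

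The grades bound the total score of each rival $c$ by $\sigma(c)+\mu n\le\sigma(w)$. So the packed grades and the scores of $w$ force $w$ to win, and they contain an AXp of size $O(nm/\ln m)$.

Finally, take an AXp made of rank-matrix entries, with $f_i$ free entries in row $i$. Let $\sigma^{\max}(c)$ be the largest score of $c$ in a completion. The characterisation of necessary winners in [4] says that $\sigma^{\max}(c)$ is at most the smallest score of $w$ in a completion. In particular, $\sigma^{\max}(c)\le\sigma(w)$.

Row $i$ has at least $f_i-1$ free rivals. Moving each in turn to the highest free position gains distinct nonnegative numbers of positions, with total at least $(f_i-2)_+^2/2$. By (3), for each fixed $\delta>0$, w.h.p.
$$\sum_i\frac{(f_i-2)_+^2}{2m}\le\sum_{c\ne w}\big(\sigma^{\max}(c)-\sigma(c)\big)\le m\big(\sigma(w)-n/2\big)\le(\mu+\delta)nm .$$
By the Cauchy–Schwarz inequality, $\sum_if_i\le2n+nm\sqrt{2(\mu+\delta)}$. Let $\delta\downarrow0$. ∎
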